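# A SHORT PROOF OF THE LIMIT THEOREMS FOR RUPPERT'S NEWTON-RAPHSON VERSION OF THE ROBBINS-MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

Ruppert (1985) gave a stochastic Newton-Raphson procedure for finding a root $\theta$ of a function $f:\mathbb R^k\to\mathbb R^k$ observed with error. His conditions include a nonsingular derivative at $\theta$, global conditions on the derivatives of $f$ and $\|f\|^2$, and variance and Lindeberg conditions on the errors. Under the same conditions we give a short proof of consistency and asymptotic normality. The normality proof uses no preliminary rate of convergence, no modification of the process, and no limit theorem from stochastic approximation. Instead, one increasing process bounds the errors in both the drift and the variance, and one inequality shows that this process is negligible. The martingale central limit theorem then applies directly. We also show that Ruppert's assumption F2 can be dropped.

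**1. Introduction.** The problem of Robbins and Monro (1951) is to solve $f(\theta)=0$ from unbiased observations of $f$. In several dimensions, the procedure of Blum (1954) needs $(x-\theta)^tf(x)$ to keep one sign. Ruppert (1985) avoided this requirement with the recursion

$$X_{n+1}=X_n-an^{-1}B_nD_n^tf_n. \tag{1.1}$$

Here $f_n$ is an average of $[n^\gamma]$ observations at $X_n$. The matrix $D_n$ estimates the derivative $D(X_n)$ by finite differences from $2km_n$ further observations, and $B_n$ estimates $[D^t(\theta)D(\theta)]^{-1}$. Under the assumptions listed in Section 2, his theorems state that $X_n\to\theta$ and that $n^{(1+\gamma)/2}(X_n-\theta)$ is asymptotically normal.

The special difficulty of (1.1) is that the error in $D_n$ multiplies $f(X_n)$. The variance of the normalized noise therefore has a term containing the factor $n^\gamma\|f(X_n)\|^2$, and consistency alone does not control this term. Ruppert first derives an almost sure rate of convergence from the theorem of Robbins and Siegmund (1971). He then identifies the limiting variance, modifies the process using Egorov's theorem, and invokes Theorem 2.2 of Fabian (1968).

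Much of the work lies inside that last theorem. Its proof, as presented in one dimension by Renlund (2011), involves another use of Egorov's theorem, comparison with an auxiliary linear recursion, several applications of a lemma of Chung (1954), and a recursion for characteristic functions. More recent proofs of normality, such as those of Zhang (2016) and Leluc and Portier (2020), reach the martingale central limit theorem through matrix products or an auxiliary recursion. They assume that the conditional variances of the noise converge, at least on average, so the difficulty just described would still need separate treatment.

Our proof replaces these stages by one estimate. Put $Z_n=n^a(X_n-\theta)$. The drift of $Z_n$ and the troublesome part of its conditional standard deviation are both of order at most $\rho_n$, for a sequence $\rho_n=o(\|Z_n\|/n)$. It is therefore enough to show that $T_n=\sum_{j<n}\rho_j$ is negligible. To do this we bound

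$$\|Z_n\|^2+LT_n^2$$

in probability. The constant $L$ affects only terms of smaller order, so the asymptotic bound is the same for every $L$. Letting $L\to\infty$ disposes of $T_n$.

We have not seen this device used for stochastic approximation, but the other ingredients are known. Reduction to a weighted sum of martingale differences goes back to Sacks (1958). Inequality (4.7) below is a discrete form of the inequality of Lenglart (1977). The proof that $f(X_n)\to0$ is Ruppert's descent argument, with the Robbins-Siegmund supermartingale written out. The passage from there to $X_n\to\theta$ is a deformation argument of the kind familiar from mountain pass theory; compare Katriel (1994). All of these steps are proved below. The only limit theorems quoted are the two textbook martingale theorems stated at the start of Section 4.

**2. Notation and assumptions.** For a vector or matrix $A$, the transpose is $A^t$, and $\|A\|^2$ is the sum of the squared entries. Relations between random variables, including limits, hold almost surely unless another mode is named. Convergence in law is written $\to_{\mathscr L}$, and $I\{\cdot\}$ is an indicator.

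Let $(\mathscr F_n)$ be a filtration such that $X_n$ and $B_n$ are $\mathscr F_n$-measurable. Write $E_n$ and $\operatorname{Var}_n$ for the conditional mean and covariance matrix given $\mathscr F_n$; inside $\operatorname{Var}_n$ a matrix is read as a vector. Put $\bar D_n=E_nD_n$.

We keep Ruppert's labels. The conditions on the function are these.

F1. (i) $f:\mathbb R^k\to\mathbb R^k$ is twice differentiable and $f(\theta)=0$.

(ii) $D(x)$ denotes the Jacobian matrix of $f$ at $x$.

(iii) $J=D(\theta)$ is nonsingular.

(iv) $\inf\{\|D^t(x)f(x)\|:\varepsilon\le\|f(x)\|\le\varepsilon^{-1}\}>0$ for each $\varepsilon>0$.

(v) $D$ is bounded.

(vi) The Hessian of $\|f\|^2$ is bounded.

F2. $\inf\{\|f(x)\|:\varepsilon\le\|x-\theta\|\le\varepsilon^{-1}\}>0$ for each $\varepsilon>0$.

The conditions on the algorithm are these.

A1. (i) Recursion (1.1) holds with a constant $a>0$, random $k$-vectors $X_n,f_n$, and random $k\times k$ matrices $B_n,D_n$.

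(ii) The constant $\gamma$ is positive. The positive constants $c_n,\underline\eta_n,\bar\eta_n$ and the positive integers $m_n$ satisfy $c_n\downarrow0$, $\delta_n:=m_n^{-1}c_n^{-2}\downarrow0$, $m_nn^{-\gamma}\to0$, $\underline\eta_n\downarrow0$, $\bar\eta_n\uparrow\infty$, $n^{-2}\bar\eta_n^2=o(n^{-1}\underline\eta_n)$,

$$\sum n^{-1}\underline\eta_n=\infty, \tag{2.1}$$

and

$$\sum\{n^{-1}\bar\eta_nc_n^2+n^{-2}\bar\eta_n^2(c_n^2+\delta_n+n^{-\gamma})\}<\infty. \tag{2.2}$$

(iii) The estimates $f_n$ and $D_n$ are conditionally independent given $\mathscr F_n$, and $E_nf_n=f(X_n)$. For some constant $K$ and all $n$,

$$\|\bar D_n-D(X_n)\|\le Kc_n^2,\qquad \|\operatorname{Var}_n(f_n)\|\le Kn^{-\gamma},\qquad \|\operatorname{Var}_n(D_n)\|\le K\delta_n.$$

(iv) $B_n$ is symmetric with spectrum in $[\underline\eta_n,\bar\eta_n]$.

A2. (i) $a>(1+\gamma)/2$.

(ii) Let $V_n=n^{\gamma/2}(\bar D_n^tf(X_n)-D_n^tf_n)$. If $X_n\to\theta$, then $B_n\to(J^tJ)^{-1}$, $n^\gamma\operatorname{Var}_n(f_n)$ converges to a nonrandom matrix $S$, and

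$$\sum_{j\le n}E\big(\|V_j\|^2I\{\|V_j\|^2\ge rj\}\big)=o(n)\quad\text{for each } r>0. \tag{2.3}$$

REMARKS ON THE ASSUMPTIONS. Ruppert takes $\mathscr F_n=\sigma(X_1,\dots,X_n)$ and requires $B_n$ to be $\mathscr F_{n-1}$-measurable, which is a special case of our setting. His A1 (i) omits the transpose on $D_n$; we follow his equation (1.6) and his proofs.

F2 is listed only for comparison. Ruppert uses it to pass from $f(X_n)\to0$ to $X_n\to\theta$. However, F2 restricts $f$ only on bounded sets, so by itself it does not exclude $\|X_n\|\to\infty$. We justify this step by (4.2), which follows from F1 alone and implies F2.

**3. Theorems.** These are Ruppert's three results, with his numbering and without F2.

THEOREM 3.1. *Under* F1 *and* A1, $f(X_n)\to0$ *and* $X_n\to\theta$.

THEOREM 3.2. *Under* F1, A1, *and* A2,

$$n^{(1+\gamma)/2}(X_n-\theta)\to_{\mathscr L}N\Big(0,\ \frac{a^2}{2a-1-\gamma}\,J^{-1}SJ^{-t}\Big).$$

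COROLLARY 3.3. *Under* F1, A1, *and* A2, *the limiting covariance is smallest for* $a=1+\gamma$. *Let* $N_n=\sum_{j<n}([j^\gamma]+2km_j)$ *be the number of observations used to compute* $X_n$. *For this value of* $a$,

$$N_n^{1/2}(X_n-\theta)\to_{\mathscr L}N(0,J^{-1}SJ^{-t}).$$

**4. Proofs.** We quote two results.

(I) *A nonnegative supermartingale converges to a finite limit.* Its first term need only be finite, since one can restrict to the events on which that term is bounded.

(II) *Let $\xi_j$ be square integrable, $\mathscr F_{j+1}$-measurable random vectors with $E_j\xi_j=0$. Let $b>0$ and let $\Lambda$ be a nonrandom matrix. Suppose that, in probability,*

$$n^{-2b}\sum_{j<n}\operatorname{Var}_j(\xi_j)\to\Lambda\quad\text{and}\quad n^{-2b}\sum_{j<n}E_j\big(\|\xi_j\|^2I\{\|\xi_j\|>\varepsilon n^b\}\big)\to0$$

*for each $\varepsilon>0$. Then $n^{-b}\sum_{j<n}\xi_j\to_{\mathscr L}N(0,\Lambda)$.* This is Corollary 3.1 of Hall and Heyde (1980), combined with the Cramér-Wold device.

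Below, $C$ is a nonrandom constant that may change from line to line. Put $W=\|f\|^2$, $W_n=W(X_n)$, and $G_n=D_n^tf_n$. By conditional independence, $E_nG_n=\bar D_n^tf(X_n)$, and the two terms in

$$G_n-E_nG_n=\bar D_n^t(f_n-f(X_n))+(D_n-\bar D_n)^tf_n$$

are conditionally uncorrelated. The second has conditional mean square at most $E_n\|D_n-\bar D_n\|^2\,E_n\|f_n\|^2$. Hence

$$\|\operatorname{Var}_n(G_n)-\bar D_n^t\operatorname{Var}_n(f_n)\bar D_n\|\le C\delta_n(W_n+n^{-\gamma}). \tag{4.1}$$

PROOF OF THEOREM 3.1. Let $g_n=D^t(X_n)f(X_n)=\frac12\nabla W(X_n)$. Taylor's formula and F1 (vi) give

$$W_{n+1}\le W_n-2an^{-1}g_n^tB_nG_n+Cn^{-2}\bar\eta_n^2\|G_n\|^2.$$

By F1 (v) and A1 (iii), we have $\|\bar D_n\|\le C$, $\|g_n\|\le CW_n^{1/2}$, and $\|E_nG_n-g_n\|\le Kc_n^2W_n^{1/2}$. With A1 (iv) and (4.1), these bounds yield

$$g_n^tB_nE_nG_n\ge\underline\eta_n\|g_n\|^2-C\bar\eta_nc_n^2W_n,\qquad E_n\|G_n\|^2\le C\{\|g_n\|^2+(c_n^2+\delta_n)W_n+n^{-\gamma}\}.$$

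Since $n^{-2}\bar\eta_n^2=o(n^{-1}\underline\eta_n)$, there is a nonrandom $n_0$ such that for $n\ge n_0$,

$$E_n(1+W_{n+1})\le(1+\mu_n)(1+W_n)-an^{-1}\underline\eta_n\|g_n\|^2,$$

where $\mu_n$ is a constant times the $n$th term of (2.2). Thus

$$(1+W_n)\prod_{j\ge n}(1+\mu_j)+a\sum_{n_0\le j<n}j^{-1}\underline\eta_j\|g_j\|^2,\qquad n\ge n_0,$$

is a nonnegative supermartingale, and it converges by (I). The increasing sum is therefore bounded and converges, so $W_n$ converges too. Where $\lim W_n>0$, F1 (iv) gives $\liminf\|g_n\|>0$, and the sum would diverge by (2.1). Hence $W_n\to0$.

By F1 (iii), for every sufficiently small $r>0$ the minimum $w$ of $W$ on the sphere $\|x-\theta\|=r$ is positive. To conclude that $X_n\to\theta$, it suffices to show that

$$W(x)<w\quad\text{implies}\quad\|x-\theta\|<r. \tag{4.2}$$

Since $\nabla W$ is Lipschitz, the flow $\dot x=-\nabla W(x)$ exists for all time and is continuous in the starting point. Along each trajectory $\dot W=-\|\nabla W\|^2$, so $W$ decreases, and its limit is $0$ by F1 (iv). Each trajectory therefore enters $\{W<w\}$, after which it cannot meet the sphere. Classify the starting points according to whether the trajectory visits $\{W<w\}$ inside or outside the sphere. This partitions $\mathbb R^k$ into two open sets. The first contains $\theta$, so by connectedness the second is empty. This proves (4.2). □

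PROOF OF THEOREM 3.2. In this proof $o$ and $O$ are understood pathwise, so the implied constants may be random. Define

$$b=a-(1+\gamma)/2>0,\qquad\Sigma=a^2J^{-1}SJ^{-t},\qquad Z_n=n^a(X_n-\theta).$$

We must show that $n^{-b}Z_n\to_{\mathscr L}N(0,\Sigma/(2b))$.

*Mean and variance of one step.* By Theorem 3.1, $f(X_n)=J(X_n-\theta)+o(\|X_n-\theta\|)$ and $\bar D_n\to J$. By A2 (ii), $B_n\bar D_n^t\to J^{-1}$. Hence

$$E_nX_{n+1}-\theta=(1-a/n)(X_n-\theta)+o(\|X_n-\theta\|/n).$$

As $(1+1/n)^a(1-a/n)=1+O(n^{-2})$, it follows that

$$\rho_n:=\|E_nZ_{n+1}-Z_n\|+\delta_n^{1/2}\|Z_n\|/n=o(\|Z_n\|/n). \tag{4.3}$$

The martingale part of the step is

$$\xi_n:=Z_{n+1}-E_nZ_{n+1}=n^{b-1/2}\Phi_nV_n,\qquad\text{where }\Phi_n=a(1+1/n)^aB_n. \tag{4.4}$$

Here $\Phi_n$ converges, $\Phi_n\bar D_n^t\to aJ^{-1}$, and $\operatorname{Var}_n(V_n)=n^\gamma\operatorname{Var}_n(G_n)$. Also $n^{2b-1+\gamma}W_n=n^{2a-2}W_n=O(\|Z_n\|^2/n^2)$. So (4.1) and A2 (ii) give

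$$\operatorname{Var}_n(\xi_n)=n^{2b-1}(\Sigma+o(1))+O(\rho_n^2). \tag{4.5}$$

*The accumulated error.* Let $T_n=\sum_{j<n}\rho_j$. We claim that

$$n^{-b}T_n\to0\quad\text{in probability}. \tag{4.6}$$

Fix $L\ge1$ and put $Q_n=\|Z_n\|^2+LT_n^2$. Both $\|Z_n\|$ and $T_n$ are at most $Q_n^{1/2}$, so by (4.3) and (4.5),

$$\begin{aligned}E_nQ_{n+1}&\le(\|Z_n\|+\rho_n)^2+E_n\|\xi_n\|^2+L(T_n+\rho_n)^2\\&\le(1+o(1/n))Q_n+(\operatorname{tr}\Sigma+o(1))n^{2b-1}.\end{aligned}$$

Put $U_n=n^{-b}Q_n$ and $\sigma=1+\operatorname{tr}\Sigma$. Because $b>0$, the factor $1+o(1/n)$ is eventually less than $(1+1/n)^b$. Hence $E_nU_{n+1}\le U_n+\sigma n^{b-1}$ from some random index on. The increasing process

$$A_n=U_1+\sum_{j<n}(E_jU_{j+1}-U_j)^+$$

therefore satisfies $\limsup n^{-b}A_n\le\sigma/b$, whatever the value of $L$.

For a constant $v>0$, let $I_j=I\{A_j\le v\}$. Then $I_{j+1}\le I_j$ and $I_{j+1}$ is $\mathscr F_j$-measurable, so

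$$E(I_{j+1}U_{j+1})\le E(I_jU_j)+E\big(I_{j+1}(A_{j+1}-A_j)\big).$$

Iteration gives $E(I_nU_n)\le E\{I_1A_1+\sum_{j<n}I_{j+1}(A_{j+1}-A_j)\}\le v$, because the expression in braces telescopes to $0$ or to some $A_j\le v$. By Markov's inequality,

$$P(U_n\ge u)\le v/u+P(A_n>v)\qquad(u>0). \tag{4.7}$$

If $T_n\ge\varepsilon n^b$, then $U_n\ge L\varepsilon^2n^b$. Take $u=L\varepsilon^2n^b$ and $v=2\sigma n^b/b$ in (4.7). Then $P(A_n>v)\to0$, and so

$$\limsup_{n\to\infty}P(T_n\ge\varepsilon n^b)\le\frac{2\sigma}{bL\varepsilon^2}.$$

Letting $L\to\infty$ proves (4.6).

*The normal limit.* Sum (4.3) and (4.5), and use $\sum_{j<n}\rho_j^2\le T_n^2$. This gives

$$\Big\|Z_n-Z_1-\sum_{j<n}\xi_j\Big\|\le T_n,\qquad n^{-2b}\sum_{j<n}\operatorname{Var}_j(\xi_j)=\frac{\Sigma}{2b}+o(1)+O(n^{-2b}T_n^2).$$

In view of (4.6), the theorem follows from (II) once square integrability and the Lindeberg condition are checked. Each $V_j$ is square integrable by (2.3), and each $\Phi_j$ is bounded by A1 (iv). Thus $\xi_j$ is square integrable.

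Fix $\varepsilon,R>0$ and put $r=\varepsilon^2/R^2$. Let $\lambda_j=E_j(\|V_j\|^2I\{\|V_j\|^2\ge rj\})$. If $j<n$ and $\|\Phi_j\|\le R$, then by (4.4) the inequality $\|\xi_j\|>\varepsilon n^b$ forces $\|V_j\|^2\ge rj$. Since $\Phi_j$ is $\mathscr F_j$-measurable, the Lindeberg expression in (II) is at most $R^2n^{-2b}\sum_{j<n}j^{2b-1}\lambda_j$ on the event $\{\sup_j\|\Phi_j\|\le R\}$. By (2.3), $s_j:=\sum_{i\le j}E\lambda_i=o(j)$, and summation by parts gives

$$\sum_{j<n}j^{2b-1}E\lambda_j=n^{2b-1}s_{n-1}+\sum_{j<n}\{j^{2b-1}-(j+1)^{2b-1}\}s_j=o(n^{2b}),$$

the $j$th term of the last sum being $o(j^{2b-1})$. So the Lindeberg expression tends to $0$ in probability on that event. The probability of the event tends to $1$ as $R\to\infty$, because $\Phi_j$ converges. □

PROOF OF COROLLARY 3.3. Put $\beta=1+\gamma$. For $a>\beta/2$,

$$\frac{a^2}{2a-\beta}=\beta+\frac{(a-\beta)^2}{2a-\beta},$$

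which has minimum $\beta$ at $a=\beta$. Since $m_n=o(n^\gamma)$, we have $N_n/n^\beta\to1/\beta$. Now apply Theorem 3.2. □

**5. Scope of the argument.** The proof of Theorem 3.2 uses the Newton structure of (1.1) through the relation $B_n\bar D_n^t\to J^{-1}$. This makes the limiting drift a multiple of the identity, so that the scalar factor $n^a$ removes it. The theorems of Fabian, Zhang, and Leluc and Portier allow more general drift matrices, and we do not claim to reprove them in that generality.

Some central limit theorem such as (II) is unavoidable. If $f(x)=J(x-\theta)$, $D_n=J$, and $B_n=(J^tJ)^{-1}$, then apart from its initial term $X_n-\theta$ is a sum of the errors $f_j-f(X_j)$ with nonrandom weights. In this case Theorem 3.2 is itself a central limit theorem for such sums. The effects of nonlinearity and of the estimated derivative are handled by (4.1) and (4.6).
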